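# Stable Disagreement of the Signum Protocol on SO(3): Closed Geodesics, Powers of Two, and Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the intrinsic signum–gradient protocol on the rotation group can stall stably when the graph has cycles and the agents are not confined to a convex ball. Without local costs, we prove that in every stable state the pulls on each cluster cancel axis by axis, so that the nonzero edges assemble into closed geodesics. For the complete graph with equal gains we classify these states: stable disagreement is possible exactly when the number of agents is not a power of two. On every connected graph, the sublevel sets of the disagreement function are connected, so every attracting set contains the consensus set. For edge gains outside an algebraic hypersurface and a small gradient gain, the stable states on any connected graph are precisely the consensus states at local minimizers of the summed cost. A boundary-layer version of the protocol then converges almost globally, and one switch to the signum law makes consensus exact.

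## I. Introduction

Rigid bodies that measure only relative rotations can negotiate a common attitude by combining descent on private costs with attraction to their neighbors. Wang and Ren [1] use an attraction of constant magnitude, the signum of the logarithm of the relative rotation. They prove finite-time consensus and convergence to the optimizer on trees, inside a ball of radius less than $\pi/2$. They also point out that on a graph with cycles the pulls on a cluster may partly cancel. This raises a global question: *when do the pulls cancel completely and stably?*

For smooth couplings, stable disagreement is a familiar consequence of the topology of SO(3). Markdahl [2] shows that long rings wound around a shortest closed geodesic locally minimize the squared-distance energy, with unequal weights merely changing the spacing. Niu [3] determines when the homotopy class of a ring decides its synchronization. Tron, Afsari, and Vidal [4] remove the unwanted minima by making the attraction decay rapidly with distance. The discontinuous protocols of [5] work in axis–angle coordinates and do not describe the stable states of the intrinsic signum law.

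The potential of that law is also the cost of $L_1$ rotation averaging with consistent data. Spurious minima and fixed points are known to occur in $L_1$ rotation averaging [6], [7]. We know of no earlier classification of them, even for complete graphs.

Our method descends from the averaging of second variations by Lawson and Simons [8]. Ohnita [9] used this technique to classify stable minimal submanifolds of projective spaces. Kajigaya [10] used it to exclude stable maps of weighted graphs into certain homogeneous spaces. Here second variations alone cannot identify the stable states (Section VI-C), so we average over finite projective transformations. The resulting identity follows from Crofton's formula and is an instance of the mean-value property of Poisson integrals [11].

*The paper proves three things.*

(i) Stable disagreement is rigid on every graph. Combined with the Sylvester–Gallai theorem, this gives a full classification on complete graphs; see Theorem 1(i)–(ii).

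(ii) No energy barrier separates any configuration from consensus, although SO(3) is not simply connected; see Theorem 1(iii).

(iii) An arbitrarily small generic detuning of the edge gains removes all stable disagreement, on every connected graph and in the presence of local costs. No operating ball, convexity, or boundary condition is needed; see Theorem 2.

Section VI gives examples that delimit these results.

## II. Preliminaries

### A. Projective geometry of SO(3)

We use the bi-invariant metric $\langle R\xi^\wedge,R\zeta^\wedge\rangle=\xi^\top\zeta$, where $\xi^\wedge\zeta=\xi\times\zeta$. The distance $d(R,Q)\in[0,\pi]$ is the rotation angle of $R^\top Q$. Write $d_{ij}:=d(R_i,R_j)$. For $0<d_{ij}<\pi$, set
$$e_{ij}:=(\log R_i^\top R_j)^\vee,\qquad \hat e_{ij}:=e_{ij}/d_{ij}=-\hat e_{ji}.$$
The body-coordinate gradient of $d_{ij}$ in $R_i$ is then $-\hat e_{ij}$.

Each rotation $R_i$ has two unit quaternion *lifts* $\pm q_i\in\mathbb S^3\subset\mathbb R^4$, which identifies SO(3) with $\mathbb{RP}^3$. If $\theta(p,q)\in[0,\pi]$ denotes the angle between nonzero vectors, then
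$$d_{ij}=2\min\{\theta(q_i,q_j),\theta(q_i,-q_j)\}.$$
The closed geodesics $t\mapsto R\exp(tu^\wedge)$, $\|u\|=1$, are the projective lines and have length $2\pi$. A noncontractible loop lifts to a path between antipodal quaternions, so its length is at least $2\pi$. An invertible matrix $g\in\mathbb R^{4\times4}$ acts on SO(3) by $q\mapsto gq/\|gq\|$.

**Lemma 1 (Projective mean value).** *For nonzero $p,q\in\mathbb R^4$ and invertible $g$,*
$$\int_{\mathrm O(4)}\theta(Z^\top gZp,\;Z^\top gZq)\,dZ=\theta(p,q),\tag{1}$$
*where $dZ$ is the Haar probability measure.*

*Proof.* For any rotation-invariant random vector $z\neq0$, projection onto a plane containing $p$ and $q$ gives Crofton's formula
$$\theta(p,q)=\pi\Pr\{(z^\top p)(z^\top q)<0\}.$$
Take $z$ independent of $Z$. The left side of (1) is then the same expression with $z$ replaced by $z':=Z^\top g^\top Zz$. Since $Zz$ is independent of $Z$, the vector $z'$ is also rotation invariant. ∎

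### B. Filippov solutions of gradient systems

Let $E$ be a Lipschitz subanalytic function on $\mathrm{SO}(3)^n$. The Filippov regularization of $-\operatorname{grad}E$ is $-\partial E$, where $\partial$ is the Clarke subdifferential [12]. A *solution* is an absolutely continuous curve with $\dot x\in-\partial E(x)$ almost everywhere. By compactness, solutions exist for all $t\ge0$.

We use two known facts, which transfer to the manifold through analytic charts.

- *Chain rule* [13]. Along an absolutely continuous curve, for almost every $t$, $\frac{d}{dt}E(x(t))=\langle v,\dot x\rangle$ for all $v\in\partial E(x(t))$.
- *Łojasiewicz inequality* [14]. Each $\bar x$ has a neighborhood $U$ and constants $c>0$, $\beta\in(0,1)$ such that $\|v\|\ge c|E(x)-E(\bar x)|^\beta$ for all $x\in U$ and $v\in\partial E(x)$.

A point is *stable* if, for each of its neighborhoods, all solutions starting close enough to the point remain in that neighborhood. The next lemma follows the argument of Absil and Kurdyka [15].

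**Lemma 2 (Stability and minimality).** *Every solution satisfies $\dot E=-\|\dot x\|^2$ almost everywhere. A point is stable if and only if it is a local minimizer of $E$.*

*Proof.* The first claim is the chain rule with $v=-\dot x$. Normalize $E(\bar x)=0$.

Suppose $E\ge0$ on $U$. While a solution stays in $U$ with $E>0$, it satisfies $-\frac{d}{dt}E^{1-\beta}\ge c(1-\beta)\|\dot x\|$, and it stops if $E$ reaches zero. Its length before leaving $U$ is therefore at most $E(x(0))^{1-\beta}/(c(1-\beta))$. This gives stability.

If $\bar x$ is not a local minimizer, there are initial points arbitrarily near it with $E<0$. Their solutions satisfy $\dot E\le-c^2|E(x(0))|^{2\beta}$ while in $U$. Since $E$ is bounded, they leave $U$. ∎

## III. Problem Statement and Assumptions

Consider $n\ge2$ agents with kinematics $\dot R_i=R_i\omega_i^\wedge$ and joint state $x=(R_1,\dots,R_n)$. Their goal is to agree on a minimizer of $F:=\sum_i f_i$ over all of SO(3). Let $\mathcal M$ be the consensus set, and let $D(x):=\max_{i,j}d_{ij}$ be the diameter, taken over all pairs of agents.

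**Assumption 1 (Graph and gains).** The undirected graph $\mathcal G$, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$, is connected. Each edge carries a gain $\alpha_{ij}=\alpha_{ji}>0$. The smallest gain is $\underline\alpha$.

**Assumption 2 (Costs).** Each $f_i$ is real analytic on SO(3). The constant $M$ bounds the norms of the gradients and Hessians of all $f_i$.

The disagreement function is the weighted form of the one in [1],
$$W(x):=\sum_{(i,j)\in\mathcal E}\alpha_{ij}d_{ij}.$$

**Remark 1 (Rotation averaging).** Given consistent measurements $\bar R_i^\top\bar R_j$, bi-invariance gives $d(R_i^\top R_j,\bar R_i^\top\bar R_j)=d(R_i\bar R_i^\top,R_j\bar R_j^\top)$. Every statement below about the landscape of $W$ therefore applies to noiseless weighted $L_1$ rotation averaging.

## IV. Protocol and Main Results

We study the protocol of [1] with edge-dependent gains,
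$$\omega_i=\sum_{j\in\mathcal N_i}\alpha_{ij}\hat e_{ij}-\gamma\nabla_{R_i}f_i,\qquad\gamma\ge0.\tag{2}$$
Its values on the null set where some edge has length $0$ or $\pi$ do not affect the Filippov solutions. The closed loop is $\dot x\in-\partial E(x)$, with $E:=W+\gamma\sum_if_i(R_i)$ Lipschitz and subanalytic.

With $\psi_{ij}:=\frac12(R_i^\top R_j-R_j^\top R_i)^\vee=\sin d_{ij}\,\hat e_{ij}$, the *boundary-layer* version of (2) is
$$\omega_i=\sum_{j\in\mathcal N_i}\frac{\alpha_{ij}\psi_{ij}}{\sqrt{\|\psi_{ij}\|^2+\epsilon^2}}-\gamma\nabla_{R_i}f_i,\qquad\epsilon>0.\tag{3}$$
It is the gradient flow of the analytic function
$$E_\epsilon:=\sum_{(i,j)\in\mathcal E}\alpha_{ij}\varphi_\epsilon(d_{ij})+\gamma\sum_if_i(R_i),\qquad\varphi_\epsilon(\ell):=\arccos\frac{\cos\ell}{\sqrt{1+\epsilon^2}}.$$
Direct differentiation gives
$$\varphi_\epsilon'=\frac{\sin\ell}{\sqrt{\sin^2\ell+\epsilon^2}},\qquad\varphi_\epsilon''=\frac{\cos\ell}{\epsilon}\bigl(1-(\varphi_\epsilon')^2\bigr)^{3/2}.\tag{4}$$

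**Definition 1 (Traps and clusters).** A *trap* is a stable point of (2) outside $\mathcal M$. As in [1], a *cluster* is a connected component of the subgraph of zero-length edges, with isolated agents included. The other edges are *active*.

**Definition 2 (Alternating configurations).** Let $k\ge3$ be an odd divisor of $n$. A configuration is *$k$-alternating* if it places $n/k$ agents at each of $k$ points $R\exp(t_cu^\wedge)$ of one closed geodesic, and the angles $t_c$ and their antipodes $t_c+\pi$ are distinct and alternate around the circle.

**Theorem 1 (Structure of traps).** *Let Assumption 1 hold and let $\gamma=0$.*

*(i) Rigidity. At a trap, no edge has length $\pi$. For every cluster $C$ and unit vector $u$,*
$$\sum_{\hat e_{ij}=u}\alpha_{ij}=\sum_{\hat e_{ij}=-u}\alpha_{ij},\tag{5}$$
*where the sums run over edges with $i\in C$, $j\notin C$. Every active edge lies on a cycle of clusters that traces a closed geodesic. If all gains equal $\alpha$, then $W$ is an integer multiple of $2\pi\alpha$ at every trap. If distinct sets of edges have distinct total gains, there is no trap.*

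*(ii) Complete graphs. On the complete graph with equal gains, the traps are exactly the alternating configurations. Thus a trap exists if and only if $n$ is not a power of two.*

*(iii) Absence of barriers. Every set $\{W\le c\}$, $c\ge0$, is connected. Every nonempty compact set that attracts all solutions from one of its neighborhoods contains $\mathcal M$.*

A *second-order critical point* of a smooth function is a critical point with positive semidefinite Hessian.

**Theorem 2 (Optimization with generic gains).** *For every connected graph there is a nonzero polynomial $P$ in the edge gains, with rational coefficients, that has the following property. For positive gains with $P\ne0$, there is $\eta>0$, depending only on the graph and gains, such that the statements below hold whenever Assumption 2 holds and $\gamma M\le\eta$.*

*(i) No traps. The stable points of (2) are exactly the points $(R,\dots,R)$ with $R$ a local minimizer of $\gamma F$.*

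*(ii) Almost-global convergence. For $0<\epsilon\le\eta$, the solution of (3) from almost every initial condition in $\mathrm{SO}(3)^n$ converges to a point with $D\le\epsilon$. If $\gamma=0$, this point lies in $\mathcal M$.*

*(iii) Exact optimization. Suppose $\gamma>0$ and $F$ has only one second-order critical point $R^*$. For every sufficiently small $\epsilon$, depending also on $\gamma$ and the costs, almost every initial condition has a time $T_0$ with the following property. If (3) is replaced by (2) at any time $T\ge T_0$, then every solution reaches consensus in finite time, maintains it, and converges to $(R^*,\dots,R^*)$.*

**Remark 2 (Admissible gains and costs).** The condition $P\neq0$ holds for algebraically independent gains. It also holds with probability one if each edge draws its gain independently and uniformly from an arbitrarily short interval. For $f_i(R)=-\operatorname{tr}(B_i^\top R)$, which covers squared chordal distances, $F$ is a quadratic form in the quaternion. The hypothesis of (iii) then says only that its minimizer is unique.

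**Remark 3 (Scope).** The constant $\eta$ comes from a compactness argument and is not explicit. For the discontinuous law (2) alone, we determine the stable points but do not prove that the unstable ones attract only a null set. Its flow merges trajectories, so the usual saddle-avoidance argument does not apply.

## V. Proof of the Main Results

### A. Flatness along projective orbits

A *branch* at $x$ consists of lifts $q_i$ and edge signs $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ with $\sigma_{ij}q_i^\top q_j\ge0$. Let $gx$ denote the configuration obtained by applying $g$ to every agent, and put
$$L(g):=2\sum_{(i,j)\in\mathcal E}\alpha_{ij}\,\theta(gq_i,\sigma_{ij}gq_j).$$
Then $W(gx)\le L(g)$, with equality at $g=I$.

**Lemma 3 (Flatness).** *If $x$ is a local minimizer of $W$, then $L(g)=W(x)$ for every branch and every $g$ with $\det g>0$. Moreover, no edge has length $\pi$.*

*Proof.* For $g$ near $I$, all conjugates $Z^\top gZ$ are equally near $I$, so
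$$L(Z^\top gZ)\ge W(Z^\top gZx)\ge W(x).$$
By Lemma 1, the left side has mean $W(x)$ over $Z$. By continuity it equals $W(x)$ for every $Z$, including $Z=I$. Thus $L$ is constant near $I$.

Each summand of $L$ is analytic in $g$: it vanishes identically on a zero-length edge, and otherwise it is an angle between linearly independent vectors. Hence $L$ is constant on the connected set $\{\det g>0\}$.

If $d_{ij}=\pi$, both values of $\sigma_{ij}$ give branches. Subtracting their two identities yields $\theta(gq_i,gq_j)=\pi/2$ whenever $\det g>0$, which is false. ∎

### B. Second variations for generic gains

Let $x\notin\mathcal M$. Group the agents into *blocks* of equal attitude, and take a branch whose lifts agree within each block. A *block variation* is $R_i(t)=R_i\exp(t\xi_B^\wedge)$ for $i\in B$, with one vector $\xi_B$ per block. For an edge $e=(i,j)$ between different blocks, the function $\ell_e(t):=2\theta(q_i(t),\sigma_{ij}q_j(t))$ is smooth near $t=0$.

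Call $x$ *weakly minimal* if, for some such branch and all block variations,
$$\sum_e\alpha_e\dot\ell_e(0)=0,\qquad\sum_e\alpha_e\ddot\ell_e(0)\ge0.\tag{6}$$

**Lemma 4 (Generic instability).** *There is a nonzero rational polynomial $P$ in the gains such that no $x\notin\mathcal M$ is weakly minimal when $P\ne0$.*

*Proof.* There are finitely many block partitions and sign patterns, so it suffices to treat one of each and multiply the resulting polynomials.

Let $\Omega$ be the manifold of tuples $p=(p_B)$ of pairwise linearly independent unit quaternions. Regard each $\ell_e$ as a function on $\Omega$, and put $w_\alpha:=\sum_e\alpha_e\ell_e$. Condition (6) says that $p$ is a second-order critical point of $w_\alpha$. Let $\mathcal B$ be the set of gain vectors for which such a point exists.

The first and second derivatives of $\ell_e$ are rational expressions in $p$ and $(1-(p_B^\top p_{B'})^2)^{1/2}$. By the Tarski–Seidenberg theorem, $\mathcal B$ is therefore described by finitely many sign conditions on nonzero rational polynomials. If $\mathcal B$ has empty interior, the product of these polynomials vanishes on it, and we are done.

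Suppose instead that $\mathcal B$ has interior. Semialgebraic families of nonempty sets admit semialgebraic selections, which are $C^1$ off a set of lower dimension [16]. So on some open set of gains there is a $C^1$ choice $p(\alpha)$ of second-order critical points. Fix $\alpha$ in this set, and let $\mathcal H\succeq0$ be the Hessian at $p=p(\alpha)$. By connectivity, some edge $e$ joins two blocks $B\neq B'$. Differentiating $\operatorname{grad}w_\alpha(p(\alpha))=0$ in $\alpha_e$ gives
$$\operatorname{grad}\ell_e=-\mathcal H\,\partial p/\partial\alpha_e.\tag{7}$$

For $A\in\mathbb R^{4\times4}$, let $X_A$ be the initial velocity of $p$ under the action of $e^{tA}$. Apply Lemma 1 with $g=e^{tA}$ and differentiate twice at $t=0$. Since $p$ is critical,
$$\int_{\mathrm O(4)}\langle\mathcal HX_{Z^\top AZ},X_{Z^\top AZ}\rangle\,dZ=0.$$
The integrand is continuous and nonnegative, so it vanishes at $Z=I$. Hence $\mathcal HX_A=0$, and (7) gives $\langle\operatorname{grad}\ell_e,X_A\rangle=0$ for every $A$.

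Now choose $A$ with $Ap_B=0$ and $Ap_{B'}=p_B$. Then $p_B$ stays fixed while $p_{B'}$ moves with nonzero speed along the great circle through both points. Thus $\ell_e$ changes at a nonzero rate, a contradiction. ∎

### C. Dissipation near consensus

**Lemma 5 (Local consensus).** *Let $\gamma M\le\underline\alpha/(4n^3)$ and $\delta:=n^{-1/2}$.*

*(a) Every solution of (2) with $D(x(0))\le\delta$ enters $\mathcal M$ by time $4n^2D(x(0))/\underline\alpha$ and stays there. The common body velocity is then $-(\gamma/n)\nabla F$.*

*(b) Every equilibrium of (3) with $D\le\delta$ has $D\le\epsilon$, and has $D=0$ if $\gamma=0$.*

*Proof.* On $\{D<\pi/2\}$, choose lifts with $\theta(q_i,q_j)=d_{ij}/2$ for all pairs. With $\bar q:=\frac1n\sum_iq_i$, define
$$V:=\tfrac12\sum_i\|q_i-\bar q\|^2=\tfrac n2(1-\|\bar q\|^2).$$
Then $\|q_i-\bar q\|\le D/2$, $\ \sin^2(D/4)\le V\le nD^2/8$, and $\dot V=-\sum_i\bar q^\top\dot q_i$.

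An edge contributes $\frac12\alpha_{ij}\varphi_\epsilon'(d_{ij})u_{ij}$ to $\dot q_i$. Here $u_{ij}$ is the unit tangent at $q_i$ toward $q_j$, and $\varphi_0':=1$ covers (2). We have
$$u_{ij}+u_{ji}=\tan(d_{ij}/4)\,(q_i+q_j),\qquad\bar q^\top(q_i+q_j)\ge1,$$
so no edge increases $V$. By connectivity, some edge has length at least $D/n$. The cost term in $\dot q_i$ is orthogonal to $q_i$ and has norm at most $\gamma M/2$, so it adds at most $\gamma MD/4$ to $\dot V$. Since $\varphi_\epsilon'$ is nondecreasing on $[0,\pi/2]$,
$$\dot V\le-\frac D{8n}\bigl(\underline\alpha\,\varphi_\epsilon'(D/n)-2n^2\gamma M\bigr).\tag{8}$$
For (2), this computation is valid off a null set. It extends to all Filippov velocities because $\operatorname{grad}V$ and $D$ are continuous.

In case (a), (8) gives $\dot V\le-\underline\alpha D/(16n)\le-\underline\alpha\sqrt{8V/n}/(16n)$. Since $V(0)\le1/8<\sin^2(\pi/8)$, the solution stays in $\{D<\pi/2\}$. Integration shows that $V$ vanishes from the stated time on. The identity $\sum_i\omega_i=-\gamma\sum_i\nabla_{R_i}f_i$ also extends to Filippov velocities, and gives the common velocity as in [1].

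In case (b), suppose $D>0$. Then (8) gives $\varphi_\epsilon'(D/n)\le2n^2\gamma M/\underline\alpha\le1/(2n)$, which is impossible if $\gamma=0$. In general (4) yields $\sin(D/n)\le\epsilon/\sqrt{4n^2-1}$, so $D\le\pi n\epsilon/(2\sqrt{4n^2-1})\le\epsilon$. ∎

### D. Proof of Theorem 1

By Lemma 2, the traps are the local minimizers of $W$ outside $\mathcal M$. For a unit vector $v\in\mathbb R^4$, write $g_t:=I+tvv^\top$, $t>-1$.

*Step 1: Rigidity.* Let $x$ be a trap. By Lemma 3, no edge has length $\pi$. Let $p$ be a common lift for a cluster $C$. For an edge leaving $C$, let $u_{ij}\in p^\perp$ be the unit tangent toward $\sigma_{ij}q_j$. The body frame identifies $p^\perp$ with $\mathbb R^3$ and $u_{ij}$ with $\hat e_{ij}$.

Take $v\in p^\perp$. Lemma 3 gives $W(g_tx)\le W(x)$, so $g_tx$ is also a local minimizer for small $|t|$. The map $g_t$ fixes $p$ and sends the direction $u_{ij}$ to that of $g_tu_{ij}$. Moving $C$ as a whole changes $W$ smoothly, and the first variation at $g_tx$ must vanish:
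$$\sum_{i\in C,\;j\in\mathcal N_i\setminus C}\alpha_{ij}\frac{g_tu_{ij}}{\|g_tu_{ij}\|}=0.$$
By analyticity, this holds for all $t>-1$. If $v$ is orthogonal to none of the $u_{ij}$, letting $t\to\infty$ gives
$$\sum\alpha_{ij}\operatorname{sign}(v^\top u_{ij})=0.$$
Now let $v$ cross the plane $u^\perp$ at a point orthogonal to no $u_{ij}\neq\pm u$. The sum jumps by twice the difference of the two sides of (5), which proves (5).

Contract the clusters and fix $u$. Since $\hat e_{ji}=-\hat e_{ij}$, equation (5) says that the oriented edges with $\hat e_{ij}=u$, weighted by their gains, form a circulation. Each of them therefore lies on a directed cycle. Along this cycle the attitude advances on one geodesic $R\exp(tu^\wedge)$ and returns to its start, so the length of the cycle is a positive multiple of $2\pi$.

With equal gains, each circulation splits into edge-disjoint cycles, so $W$ is a multiple of $2\pi\alpha$. Finally, when $u$ is the direction of an active edge leaving $C$, (5) equates the total gains of two distinct edge sets. This proves (i).

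*Step 2: Traps of complete graphs are alternating.* On a complete graph the clusters are the occupied attitudes, and any two are adjacent. If one cluster sees another in direction $u$, then by (5) it also sees one in direction $-u$. These two are distinct, because both distances lie in $(0,\pi)$.

Thus the projective line through any two occupied attitudes contains a third. The Sylvester–Gallai theorem [17] states that a finite subset of real projective space with this property is collinear. Hence the clusters lie on one closed geodesic, at angles $t_1,\dots,t_k$ of which no two are antipodal.

Let $m_c$ be the size of cluster $c$, and define
$$\Phi(t):=\sum_cm_c\operatorname{sign}\sin(t_c-t)=-\Phi(t+\pi).$$
By (5), the terms of the other clusters sum to zero near $t_c$. So $\Phi$ jumps from $m_c$ to $-m_c$ at $t_c$, and from $-m_c$ to $m_c$ at $t_c+\pi$. It is constant between these $2k$ points. Therefore all $m_c$ are equal, and the two kinds of points alternate. A half-turn shifts their cyclic order by $k$ places and exchanges the two kinds, so $k$ is odd. Since $x\notin\mathcal M$, we have $k\ge3$.

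*Step 3: Alternating configurations are traps.* Let $x$ be $k$-alternating with $k=2h+1$, and number the clusters cyclically. By alternation, the open half-circle following cluster $c$ contains exactly the clusters $c+1,\dots,c+h$.

Build a random cycle in the graph as follows. Start at a uniformly chosen cluster and advance by
$$r,\quad h-r,\quad s,\quad h+1-s$$
clusters, omitting a zero step. Here $r$ and $s$ are independent and uniform on $\{0,\dots,h\}$ and $\{1,\dots,h\}$, respectively. Choose a uniform agent independently in each cluster visited.

The steps sum to $k$, and each step size in $\{1,\dots,h\}$ has the same expected number of occurrences. Hence every active edge belongs to the cycle with the same probability $\lambda>0$.

At $x$, each possible cycle goes once around the closed geodesic, so it is noncontractible and has length $2\pi$. For $y$ near $x$, the corresponding geodesic polygon is still noncontractible, so its length is at least $2\pi$. Taking expectations,
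$$\lambda W(y)\ge2\pi\alpha=\lambda W(x).$$
Thus $x$ is a trap. Equally spaced angles are alternating for every odd $k\geq3$, so traps exist exactly when $n$ has such a divisor. This proves (ii).

*Step 4: Absence of barriers.* Suppose $\{W\le c\}$ is disconnected. Since $\mathcal M$ is connected, the sublevel set has a nonempty, relatively open and closed subset $K$ disjoint from $\mathcal M$. A minimizer $x$ of $W$ on $K$ is a local minimizer on $\mathrm{SO}(3)^n$.

Choose $v$ orthogonal to none of its lifts $q_i$. By Lemma 3, $W(g_tx)\le W(x)\le c$ for all $t\ge0$, so this path stays in $K$. As $t\to\infty$, every agent tends to the attitude with lift $v$. Hence $K$ meets $\mathcal M$, a contradiction.

Now let a nonempty compact set $\mathcal A$ attract all solutions from an open set $U\supset\mathcal A$, and put $c:=\min_{\mathcal A}W$. Along those solutions $W$ is nonincreasing with limit at least $c$. A solution starting in $U\cap\{W\le c\}$ is therefore constant by Lemma 2, so it lies in $\mathcal A$. Thus $\mathcal A\cap\{W\le c\}$ is nonempty, open, and closed in $\{W\le c\}$. It is the whole sublevel set, which contains $\mathcal M$. This proves (iii). ∎

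### E. Proof of Theorem 2

Take $P$ from Lemma 4, fix gains with $P\neq0$, and require $\eta\le\underline\alpha/(4n^3)$.

*Step 1: Exclusion of large diameters.* We claim that for small enough $\eta$, every local minimizer of $E$, and every second-order critical point of $E_\epsilon$ with $\epsilon\le\eta$, has $D<\delta$.

Otherwise there are such points $x^\nu\to x$ with $D(x)\ge\delta$, for data with $\gamma_\nu M_\nu\to0$. Passing to a subsequence, they are either all local minimizers of the respective functions $E$, or all second-order critical points with $\epsilon_\nu\to0$. Choose lifts $q_i^\nu\to q_i$ whose limits agree within the blocks of $x$. After passing to a further subsequence, one sign pattern gives a branch at every $x^\nu$, and hence at $x$.

Apply a block variation, with the blocks of $x$, to each $x^\nu$. By bi-invariance, edges inside a block keep their lengths. On the other edges, the branch lengths $\ell_e^\nu(t)$ converge to $\ell_e(t)$ in $C^2$ near $t=0$. The first two derivatives of the cost term tend to zero.

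In the first case, replacing the distances between blocks by $\ell_e^\nu(t)$ gives a smooth upper bound for $E$ along the variation, with equality at $t=0$. This bound has a local minimum at $t=0$. Its first- and second-order conditions give (6) in the limit.

In the second case, $\varphi_\epsilon$ depends only on the cosine of its argument, so the same replacement leaves $E_\epsilon$ unchanged. Write $\varphi_e'$ and $\varphi_e''$ for the derivatives of $\varphi_{\epsilon_\nu}$ at $\ell_e^\nu(0)\in(0,\pi]$. At $t=0$,
$$\sum_e\alpha_e\varphi_e'\dot\ell_e^\nu=o(1),\qquad\sum_e\alpha_e\bigl(\varphi_e''(\dot\ell_e^\nu)^2+\varphi_e'\ddot\ell_e^\nu\bigr)\ge-o(1).\tag{9}$$
By (4), $0\le\varphi_e'\le1$. If $\ell_e(0)<\pi$, then $\varphi_e'\to1$ and $\varphi_e''\to0$. If $\ell_e(0)=\pi$, then eventually $\varphi_e''\le0$. For such an edge, a variation with $\dot\ell_e(0)\ne0$ in (9) shows that $\varphi_e''$ is bounded below, so (4) again forces $\varphi_e'\to1$.

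Thus every edge between blocks has $\varphi_e'\to1$ and $\limsup\varphi_e''\le0$, and (9) gives (6). In both cases $x$ is weakly minimal, contradicting Lemma 4.

*Step 2: Stable points.* A stable point of (2) is a local minimizer of $E$, so it has $D<\delta$. Its only solution is constant, so Lemma 5(a) places it in $\mathcal M$, where $E=\gamma F$.

Conversely, connectivity gives $W\ge\underline\alpha D$, and hence
$$E(x)\ge\gamma F(R_1)+(\underline\alpha-n\gamma M)D(x)\ge\gamma F(R_1).$$
So each local minimizer of $\gamma F$ gives a local minimizer of $E$. With Lemma 2, this proves (i).

*Step 3: Almost-global convergence.* Since $E_\epsilon$ is analytic on a compact manifold, every solution of (3) converges to a critical point by Łojasiewicz's theorem. For a diffeomorphism, the orbits that converge to fixed points with an eigenvalue of modulus greater than one start from a null set [18]. Applied to the time-one map, this shows that almost every solution converges to a second-order critical point. Step 1 and Lemma 5(b) then give (ii).

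*Step 4: Exact optimization.* Moving all agents by the same $\exp(t\xi^\wedge)$ preserves every edge length. In body coordinates, the second-order critical points of $E_\epsilon$ therefore satisfy
$$\sum_i\nabla_{R_i}f_i=0,\qquad\sum_i\operatorname{Hess}f_i(R_i)\succeq0.$$
They also have $D\le\epsilon$. By compactness and the hypothesis on $F$, they tend uniformly to $x^*:=(R^*,\dots,R^*)$ as $\epsilon\to0$.

The point $R^*$ is the unique global minimizer of $F$, and it is an isolated critical point by the Łojasiewicz inequality. It is thus asymptotically stable for the gradient flow of $F$. Since velocities are bounded, Lemma 5(a) gives an open neighborhood of $x^*$ from which every solution of (2) reaches consensus in finite time and converges to $x^*$.

For small $\epsilon$, almost every solution of (3) has its limit in this neighborhood, and so remains in it after some time $T_0$. This proves (iii). ∎

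## VI. Examples

### A. Trees and rings

Let $\gamma=0$. By Theorem 1(i), a tree has no trap for any gains. A ring has a trap exactly when its smallest gain occurs on at least three edges.

Indeed, a trap on a ring has at least three active edges, since each is shorter than $\pi$, and (5) makes their gains equal. If a zero-length edge had a smaller gain, opening it along the geodesic would lower $W$. Conversely, place three edges of smallest gain at length $2\pi/3$ around a closed geodesic and collapse the rest. Nearby rings are noncontractible, so $W\ge2\pi\underline\alpha$, with equality at this configuration.

For three agents with equal gains, the angles $0$ and $\pm(\pi/2+s)$ are alternating for every $s\in(0,\pi/2)$. So on graphs with cycles, traps can occur inside balls of any radius greater than $\pi/2$.

### B. Equal gains cannot replace generic gains

If $\bar x$ is a trap for $\gamma=0$, the costs $f_i(R)=-\operatorname{tr}(\bar R_i^\top R)$ make it a strict local minimizer of $E$ for every $\gamma>0$. No ratio of consensus gain to gradient gain removes it.

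Smoothing does not help either. Take a ring with $n\ge5$, equal gains, and $\gamma=0$, and space the agents evenly around a closed geodesic. Nearby rings have length at least $2\pi$, and $\varphi_\epsilon$ is increasing and convex on $[0,\pi/2]$. By Jensen's inequality and Lemma 2, this configuration is stable under (3) for every $\epsilon>0$.

### C. Second variations do not decide stability

On the complete graph with $n=6$ and equal gains, place the agents at the half-turns about the six fivefold axes of an icosahedron. By symmetry, this is a critical point of $W$.

Under the icosahedral rotation group, variations within the projective plane of half-turns split into irreducible parts of dimensions $3$, $4$, and $5$. Normal variations split into two inequivalent parts of dimension $3$. The Hessian is scalar on each part. It vanishes on one three-dimensional part of each kind, since these are isometries. It vanishes on the five-dimensional part by Lemma 1, since that part contains all the remaining projective variations. Its trace on each kind of variation is a positive multiple of $\cot(\arccos(1/\sqrt5))>0$.

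The Hessian is therefore positive semidefinite. Yet the attitudes are not collinear, so this point is unstable by Theorem 1(ii).

## VII. Conclusion

The signum protocol on SO(3) can hold agents apart stably only by arranging its active edges into closed geodesics with exactly balanced gains. On complete graphs with equal gains, this is possible precisely when the number of agents has an odd divisor greater than one. Generic gains destroy the balance on every connected graph, and with a boundary layer and one switch they give exact optimization from almost every initial condition. Explicit bounds for $\eta$, and almost-global convergence of the discontinuous law by itself, remain open.
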